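# Adaptive Switching Controllers for Tracking: A Counterexample, and a Short Boundedness Proof for a Safeguarded Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns an adaptive controller that switches between a time-triggered and an event-triggered communication protocol. Voit and Annaswamy (arXiv:1208.4254, Theorem 3) state that the closed loop is globally bounded when disturbance impulses are far enough apart. We show that this is false, even without disturbances, when the protocol in force at each instant sets the delay of the next step. We then add three safeguards, which stay inactive until a signal exceeds an arbitrarily chosen level, and give a short proof that the safeguarded loop is globally bounded. The proof assumes a minimum-phase plant with known order bounds, a bounded reference, and bounded impulses that are sufficiently far apart. It does not use persistent excitation.

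## I. Introduction

In a distributed embedded system, many control loops share one bus. Time-triggered (TT) slots deliver messages promptly but are scarce. Event-triggered (ET) slots are economical but add delay. A hybrid protocol such as FlexRay offers both, so a loop can use TT during transients and ET otherwise. Control design and schedulability for such schemes are studied in [3], [4].

For plants with unknown parameters, an adaptive switching controller was proposed for stabilization in [2] and for tracking in [1]. The main result of [1] asserts global boundedness under sparse impulses. Its proof has four stages, three of which are referred to [2]. It also relies on the fixed-delay theorem of [5] and on results about persistent excitation.

For a fixed delay, much is known. Bounded disturbances can destabilize an unmodified adaptive law [6]. Miller and Shahab [7] obtain exponential bounds when the parameters lie in a known compact set and the sign of the high-frequency gain is known. Neither piece of information is available in [1].

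We do not prove the theorem of [1] as stated, because it is false. We give a second-order example, with no disturbance, in which the output doubles every two steps. A second example shows that a minimum dwell time in TT does not rescue the statement. Both examples let the protocol at time $k$ govern the step from $k$ to $k+1$, as explained in Section II-A.

Our positive result is the conclusion of that theorem for the same controller with three safeguards. It covers minimum-phase plants with known order bounds, bounded references, and bounded, sufficiently sparse impulses. The safeguards need no further knowledge of the plant, and the richness assumption of [1] is dropped. The proof is self-contained, and it works by bounding the *length* of the TT phases.

Several ingredients are borrowed. The estimator inequality in Step 1-1 is standard [5], [7, Prop. 1]. The stable recursion (11), and its use with a square-summable perturbation, follow [7], which builds on [8]. The safeguards draw on the familiar ideas of raising a gain until it suffices [9] and of a state-dependent dwell time [10].

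Section II states the problem. Section III contains the controller, the counterexamples and the main result. Section IV is a summary.

## II. Problem Formulation

### A. The plant model

As in [1], each control application is treated separately. Its model is

$$
y(k+1)=-\sum_{l=1}^{m_1}a_l\,y(k+1-l)+\sum_{l=0}^{m_2}b_l\,u(k+1-l-d)+D(k+1-d), \tag{1}
$$

with unknown coefficients $a_l$, $b_l$. The delay is $d=d_1=1$ if $k$ is a TT instant, and $d=d_2\ge2$ if $k$ is an ET instant.

In [1] the plant is written for a constant delay, and the step across a switch is not spelled out. In (1), the protocol at time $k$ governs the step to $k+1$. Our counterexamples have $m_2=0$ and $d_2=2$, and there this just says that the actuator applies the newest input it has received.

The reference $y_{\rm ref}$ is bounded, and $e=y-y_{\rm ref}$ is the tracking error.

**Assumption 1.** The order bounds $m_1$, $m_2$ are known, $b_0\neq0$, and all roots of $b_0z^{m_2}+\dots+b_{m_2}$ lie in the open unit disk.

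For $i=1,2$, define

$$
\begin{aligned}
\phi_i(k)&=[\,y(k),\dots,y(k-m_1+1),\;u(k-1),\dots,u(k-m_2-d_i+1)\,]^T,\\
\Phi_i(k)&=[\,\phi_i(k)^T,\;u(k)\,]^T .
\end{aligned} \tag{2}
$$

At a TT instant, (1) reads

$$
y(k+1)=\theta^{*T}\Phi_1(k)+D(k)=\vartheta^{*T}\phi_1(k)+b_0u(k)+D(k), \tag{3}
$$

where $\vartheta^*=[-a_1,\dots,-a_{m_1},b_1,\dots,b_{m_2}]^T$ and $\theta^*=[\vartheta^{*T},b_0]^T$.

### B. Baseline adaptive controller

For the delay $d_i$, the controller of [5] first updates an estimate $\hat\theta_i=[\hat\vartheta_i^T,\hat\beta_i]^T$ by

$$
\begin{aligned}
\varepsilon_i(k)&=y(k)-\hat\theta_i(k-1)^T\Phi_i(k-d_i),\\
\hat\theta_i(k)&=\hat\theta_i(k-1)+\frac{a(k)\,\Phi_i(k-d_i)\,\varepsilon_i(k)}{1+\|\Phi_i(k-d_i)\|^2}.
\end{aligned} \tag{4}
$$

It then applies

$$
u(k)=\frac{y_{\rm ref}(k+d_i)-\hat\vartheta_i(k)^T\phi_i(k)}{\hat\beta_i(k)} . \tag{5}
$$

Here $a(k)=1$ unless this makes $\hat\beta_i(k)=0$. In that case $a(k)=\gamma_i$, a fixed number in $(0,2)\setminus\{1\}$.

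### C. Sufficient richness

Put $\xi(t)=[x(t+1),\dots,x(t+p)]^T$. A scalar sequence $x$ is *sufficiently rich of order $p$* if, for some $N$, the sums of $\xi(t)\xi(t)^T$ over $N$ consecutive instants are uniformly positive definite [11].

**Assumption 2.** The reference is sufficiently rich of a constant order $p\ge1$, not exceeding the dimension of the regressor.

Our counterexamples satisfy this assumption. Our main result does not need it.

## III. The Switching Adaptive Controller

### A. Hybrid communication protocol

For a threshold $e_{\rm th}>0$, the protocol of [1] is

$$
k\text{ is an ET instant if }|e(k)|\le e_{\rm th},\quad\text{and a TT instant otherwise.} \tag{6}
$$

A *phase* is a maximal run of instants of one type. The switching times are numbered so that $[k_p+1,k_{p+1}]$ is a TT phase for even $p$ and an ET phase for odd $p$.

**Assumption 3.** $|D(k)|\le\bar D$ for all $k$, and any two instants at which $D\ne0$ are more than $T_{dw}$ apart.

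The amplitude bound is implicit in [1]. Without it, (1) would already rule out a boundedness theorem.

### B. Controller design

The controller of [1] uses (4) and (5) with $i=1$ at TT instants and with $i=2$ at ET instants. The idle estimate is held. At the switches,

$$
\begin{aligned}
\hat\theta_1(k_p)&=0, && p=0,2,4,\dots,\\
\hat\theta_2(k_1)&=0,\\
\hat\theta_2(k_p+l)&=\hat\theta_2(k_{p-1}), && p=3,5,\dots,\quad 0\le l\le m_2+d_2-1 .
\end{aligned} \tag{7}
$$

Each reset to zero is followed by an update before (5) is used, so it does not by itself cause a division by zero.

We call (1) with (4)–(7) the *original loop*. Theorem 3 of [1] asserts that, under Assumptions 1–3, its solutions are globally bounded for all sufficiently large $T_{dw}$.

### C. Counterexamples

**Proposition 1.** There are a plant and a reference satisfying Assumptions 1 and 2 for which the original loop, with $D\equiv0$, has a well-defined unbounded solution.

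*Proof.* Take $m_1=2$, $m_2=0$, $d_2=2$, $e_{\rm th}=3/2$, and

$$
y(k+1)=2y(k-1)+\begin{cases}u(k)&\text{at TT instants,}\\ u(k-1)&\text{at ET instants.}\end{cases}
$$

Let $y_{\rm ref}$ be $0$ at even times and $1$ at odd times. It is sufficiently rich of order exactly $2$. Start at $k_0=0$ with

$$
y(-1)=4,\qquad y(0)=1,\qquad u(-1)=-9,\qquad u(0)=3 .
$$

We show that the odd instants are TT and the even instants are ET.

While this pattern holds, (7) resets $\hat\theta_1$ just before each odd $k$. Hence

$$
\hat\theta_1(k)=\frac{y(k)\,\Phi_1(k-1)}{1+\|\Phi_1(k-1)\|^2},
$$

provided that $y(k)u(k-1)\ne0$. Since $y_{\rm ref}(k+1)=0$, the law (5) becomes $\Phi_1(k-1)^T\Phi_1(k)=0$, that is,

$$
y(k-1)\,[\,y(k)+y(k-2)\,]+u(k-1)\,u(k)=0\qquad(k\text{ odd}). \tag{8}
$$

The plant equation and (8) give $y(1)=-1$, $u(1)=-1$ and $y(2)=1$. Therefore $\hat\theta_2(2)=[1,4,-9,3]^T/108$, and (7) holds this value for as long as the pattern lasts. At even $k\ge2$, the law (5) becomes

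$$
y(k)+4y(k-1)-9u(k-1)+3u(k)=0. \tag{9}
$$

The solution thus begins as follows, in agreement with (6).

| $k$ | −1 | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|---|
| $y(k)$ | 4 | 1 | −1 | 1 | −3 | 0 | −8 |
| $u(k)$ | −9 | 3 | −1 | −2 | −2 | −2 | 0 |
| $e(k)$ | | 1 | −2 | 1 | −4 | 0 | −9 |
| mode | | ET | TT | ET | TT | ET | TT |

Now suppose that $k$ is odd, $y(k-1)=0$, $u(k-1)\ne0$ and $y(k)\le-8$. This is true for $k=5$. Then $k$ is a TT instant, and (8) gives $u(k)=0$. So $y(k+1)=0$, and $k+1$ is an ET instant. By (9), $u(k+1)=-4y(k)/3\ne0$. The plant gives $y(k+2)=2y(k)$, so the same hypotheses hold at $k+2$.

Hence no divisor in (5) vanishes, and $y(2j+1)=-2^{j+1}$ for all $j\ge2$. ∎

The disturbance $D\equiv0$ satisfies Assumption 3 for every $T_{dw}$, so Proposition 1 refutes Theorem 3 of [1].

The informal discussion in [1] also mentions a dwell time in TT, although (6) imposes none. The next example covers that reading.

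**Proposition 2.** Let $m_1=m_2=0$, $b_0=1$, $d_2=2$, $y_{\rm ref}\equiv1$ and $e_{\rm th}=1/2$. Replace (6) by any causal rule that uses ET only when $|e|\le e_{\rm th}$, and that does not remain in TT forever when $e\to0$. For every $T_{dw}$ there is a disturbance satisfying Assumption 3, with $\bar D=5$, for which either (5) divides by zero or $u$ is unbounded.

*Proof.* We place the impulses one at a time. With $j-1$ of them placed, let the loop run on undisturbed. If it divides by zero, we are done.

Otherwise, within an undisturbed TT phase we have $u=1/\hat\beta_1$ and

$$
\hat\beta_1(k+1)-1=\Big(1-\frac{a(k+1)}{1+\hat\beta_1(k)^2}\Big)\big(\hat\beta_1(k)-1\big).
$$

In an infinite TT phase, $\hat\beta_1$ would therefore be bounded and would tend to $1$. This gives $e\to0$, which the rule excludes.

So there are arbitrarily late $k$ such that $k+1$ is an ET instant and one of the following holds:

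- (a) $k$ is a TT instant;
- (b) $k-1$ and $k$ are ET instants.

Choose such a $k$ more than $T_{dw}+3$ steps after the previous impulse. We have $y(k+1)\in[1/2,3/2]$, and in case (a) this number equals $u(k)$.

An impulse at $k$ in case (a), or at $k-1$ in case (b), changes $y(k+1)$ and nothing earlier. Put $\eta=1/(j+3)$. Move $y(k+1)$ to $\eta-u(k)^{-2}$ in case (a), and to $\eta$ in case (b). The impulse has size at most $5$, and it makes $k+1$ a TT instant. In both cases, (4) and (7) give

$$
\hat\beta_1(k+1)=\frac{\eta\,u(k)}{1+u(k)^2}.
$$

So either $\hat\beta_1(k+1)=0$ or $|u(k+1)|\ge2(j+3)$. Later impulses do not alter this value. ∎

### D. Main Result

In the first example, the loop returns to ET while its state is large. In the second, it divides by a very small estimate. We now guard against both.

To *clip the input at level $U$* means the following. If (5) is defined and has modulus at most $U$, use it. Otherwise set $u(k)=\pm U$, with either sign, and call $k$ a *clipped* instant.

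Fix any $L>0$, and let $\ell$ be the first instant of the current TT phase. The *safeguarded loop* is the original loop with three changes.

**(S1)** The loop returns to ET at the first $k>\ell$ with

$$
|e(k)|\le e_{\rm th}\quad\text{and}\quad\|\phi_2(k)\|\le L+k-\ell . \tag{10}
$$

As before, it leaves ET as soon as $|e(k)|>e_{\rm th}$.

**(S2)** In a TT phase, the first estimate $\hat\theta_1(\ell)$ is projected onto the ball $\|\theta\|\le L$. The input is clipped at level $K(k)(1+\|\phi_1(k)\|)$, where $K(k)$ is $L$ plus the number of clipped instants in $[\ell,k)$.

**(S3)** At ET instants, $\hat\theta_2(k)$ is projected onto the same ball, and the input is clipped at level $L$.

The ball need not contain the true parameters, and the safeguarded loop is always well defined. It follows a solution of the original loop for as long as $\|\Phi_2\|$, $\|\hat\theta_1\|$ and $\|\hat\theta_2\|$ are at most $L$ along that solution. In particular, each bounded solution of the original loop is unchanged when $L$ is large enough.

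**Theorem 1.** Let Assumptions 1 and 3 hold, let $y_{\rm ref}$ be bounded, and let $L>0$ be arbitrary. There is a constant $T_{dw}^*$, independent of the initial conditions, with the following property. For all $T_{dw}\ge T_{dw}^*$, the signals $y$, $u$, $\hat\theta_1$, $\hat\theta_2$ and the lengths of the TT phases are bounded along every solution of the safeguarded loop.

The idea is as follows. The state decays exponentially in TT, so a TT phase lasts a time logarithmic in its initial state. By (10), a phase of length $N$ leaves behind a state of size $O(N)$. The next TT phase therefore has length $O(1+\log N)$, and the lengths cannot grow without bound.

*Proof of Theorem 1.* All constants depend only on the plant, $d_2$, $\gamma_1$, $e_{\rm th}$, $L$, $\bar D$ and $\sup|y_{\rm ref}|$. The letter $C$ denotes such a constant, and its value may change between occurrences.

Solving (3) for $u(k)$ shows that, at every TT instant,

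$$
\phi_1(k+1)=F\phi_1(k)+g\,y(k+1)+h\,D(k)
$$

for a fixed matrix $F$ and fixed vectors $g$, $h$. The matrix $F$ is block triangular. Its diagonal blocks are a nilpotent shift and the companion matrix of the polynomial in Assumption 1. So we may choose $\rho<1$ larger than its spectral radius.

The norm $\|\xi\|_*=\sum_{j\ge0}\rho^{-j}\|F^j\xi\|$ satisfies $\|F\xi\|_*\le\rho\|\xi\|_*$ and $\|\xi\|\le\|\xi\|_*\le C\|\xi\|$. Put

$$
w(k)=1+\|\phi_1(k)\|_*,\qquad \sigma(k)=\frac{|e(k+1)|}{w(k)} .
$$

Since $y_{\rm ref}$ and $D$ are bounded, every TT instant satisfies

$$
w(k+1)\le\big(\rho+C\sigma(k)\big)\,w(k)+C. \tag{11}
$$

In Stages 1–3 we fix a TT phase, possibly infinite, with first instant $\ell$. Call $m\ge\ell$ *admissible* if $[\ell,m)$ lies in this phase and

$$
\sum_{k=\ell}^{m-1}\frac{D(k)^2}{w(k)^2}\le2\bar D^2 . \tag{12}
$$

**Stage 1.** *There are constants $C_1$ and $\lambda<1$ such that, for every admissible $m$,*

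$$
\|\hat\theta_1(k)\|\le C,\quad |u(k)|\le Cw(k)\quad(\ell\le k<m),\qquad \sum_{k=\ell}^{m-1}\sigma(k)^2\le C, \tag{13}
$$

$$
w(k')\le C_1\big(\lambda^{k'-k}w(k)+1\big)\qquad(\ell\le k\le k'\le m). \tag{14}
$$

*Step 1-1: the estimator.* For $\ell\le k<m$, write

$$
V(k)=\|\hat\theta_1(k)-\theta^*\|^2,\quad n=\sqrt{1+\|\Phi_1(k)\|^2},\quad \varepsilon=\varepsilon_1(k+1),\quad s(k)=\frac{|\varepsilon|}{n} .
$$

If $k$ is the last instant of the phase, we evaluate (4) at $k+1$ for the analysis only.

By (3), $(\hat\theta_1(k)-\theta^*)^T\Phi_1(k)=D(k)-\varepsilon$. With $a=a(k+1)\in\{1,\gamma_1\}$, the update (4) gives

$$
V(k+1)-V(k)\le a\,\frac{2\varepsilon D(k)-(2-a)\varepsilon^2}{n^2}
\le-\frac{a(2-a)}{2}\,s(k)^2+\frac{2a}{2-a}\,\frac{D(k)^2}{n^2}.
$$

We have $w(k)\le Cn$, and $V(\ell)\le C$ by (S2). Summing and using (12) yields $\|\hat\theta_1(k)\|\le C$ and $\sum_{k=\ell}^{m-1}s(k)^2\le C$.

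*Step 1-2: few instants are clipped.* We omit the argument $k$. By (S2), every instant of the phase has

$$
n\le(1+K)(1+\|\phi_1\|).
$$

At a clipped instant, $|\hat\beta_1u|\le|y_{\rm ref}(k+1)-\hat\vartheta_1^T\phi_1|$. By Step 1-1, this implies $|\hat\theta_1^T\Phi_1|\le C(1+\|\phi_1\|)$. Since $|u|=K(1+\|\phi_1\|)$, equation (3) gives $|\varepsilon|\ge(|b_0|K-C)(1+\|\phi_1\|)$. Therefore

$$
s\ge\frac{|b_0|K-C}{1+K}.
$$

The right side is at least $|b_0|/2$ once $K$ exceeds some constant $K^*$. By Step 1-1, at most $C$ clipped instants have $K>K^*$. There are at most $K^*+1$ others, because each clipped instant raises $K$ by one.

So $[\ell,m)$ contains at most $C$ clipped instants. It follows that $K\le C$ and $|u|\le n\le Cw$ throughout $[\ell,m)$.

At a clipped instant, (3) now gives $\sigma\le C$. At any other instant, (5) gives $e(k+1)=\varepsilon$, so $\sigma=sn/w\le Cs$. This proves (13).

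*Step 1-3: decay.* Put $\lambda=(1+\rho)/2$. By the arithmetic–geometric mean inequality, the factor $\rho+C\sigma$ in (11) is at most $\lambda(1+C\sigma^2)\le\lambda\exp(C\sigma^2)$. By (13), any $j$ consecutive factors in $[\ell,m)$ have product at most $C\lambda^j$. Iterating (11) gives (14).

**Stage 2.** *There is a constant $T$ such that, if $m$ is admissible, $\ell\le k\le m$ and $w(k)\le4C_1$, then $m\le k+T$.*

Let $J\ge m_2+d_2$ be an integer, and suppose that $m>k+2J$. By (13) and (14), both $w$ and $|u|$ are at most $C$ on $[k,k+2J]$. By (13), some $i\in[k+J,k+2J)$ has $\sigma(i)^2\le C/J$.

Every entry of $\phi_2(i+1)$ is an entry of $\phi_1(i+1)$ or an input from $[k,i]$. Hence

$$
|e(i+1)|\le C/\sqrt J,\qquad\|\phi_2(i+1)\|\le C,\qquad i+1-\ell>J,
$$

with $C$ independent of $J$. If $J$ is a large enough constant, (10) holds at $i+1$. This is impossible, because $i+1<m$ and so $i+1$ belongs to the TT phase. Thus $T=2J$ works.

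Enlarge $T$ so that $C_1\lambda^T\le1/4$. Set $T_{dw}^*=T$, and assume from now on that $T_{dw}\ge T$.

**Stage 3.** *Condition (12) holds throughout the phase, and the length $N$ of the phase satisfies*

$$
N\le C+C\log w(\ell). \tag{15}
$$

The value $m=\ell$ is admissible. Suppose that $m$ is admissible and belongs to the phase. Let $t_1<\dots<t_q$ be the impulse times in $[\ell,m]$, if there are any.

For $j<q$ we have $m\ge t_{j+1}>t_j+T$, so Stage 2 forces $w(t_j)>4C_1$. By (14),

$$
w(t_{j+1})\le\tfrac14w(t_j)+C_1\le\tfrac12w(t_j).
$$

Since $w(t_q)\ge1$, we get $w(t_j)\ge2^{q-j}$. Hence

$$
\sum_{k=\ell}^{m}\frac{D(k)^2}{w(k)^2}\le\bar D^2\sum_{i\ge0}4^{-i}\le2\bar D^2 ,
$$

and $m+1$ is admissible. By induction, (12)–(14) hold on the whole phase.

Now put $k=\ell+\lceil\log w(\ell)/\log(1/\lambda)\rceil$. If $m\ge k$ is admissible, then $w(k)\le2C_1$ by (14), and so $m\le k+T$ by Stage 2. This proves (15).

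**Stage 4.** *All signals are bounded.*

Let the $j$-th TT phase have first instant $\ell_j$ and length $N_j\ge1$. The following ET phase starts at $k^*=\ell_j+N_j$, and $\|\phi_2(k^*)\|\le L+N_j$ by (10).

At ET instants, $|y|\le\sup|y_{\rm ref}|+e_{\rm th}$ and $|u|\le L$. For $k$ in this ET phase, each entry of $\phi_2(k)$ is such an output, such an input, or an entry of $\phi_2(k^*)$. So $\|\phi_2(k)\|\le CN_j$, and (1) gives $|y(k+1)|\le CN_j$.

If another TT phase follows, then $w(\ell_{j+1})\le CN_j$. By (15),

$$
N_{j+1}\le C+C\log N_j\le\tfrac12N_j+C .
$$

Since $N_1$ is finite by (15), the sequence $N_j$ is bounded, and so is $w(\ell_j)$.

This bounds $\phi_1$ and $u$ on the ET phases, and (13) and (14) bound them on the TT phases. If the loop begins in ET, that first phase is bounded in the same way, with the initial data in place of $\phi_2(k^*)$. Then $y$ is bounded by (1), $\hat\theta_1$ by (13), and $\hat\theta_2$ by (S3). ∎

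### E. Comments on the Main Result

*Where the earlier proof fails.* Stage 2 in [1] asserts that ET phases last more than two steps. Its argument uses consequences of $e\to0$ at the switching times. The protocol (6) only ensures that the error is small at one instant, and the regressor may still be large there. In Proposition 1, every ET phase has length one. These remarks concern the arXiv text [1], and we make no claim about [2].

*Why the present proof is short.* It never has to show that the ET controller works well. In ET, the protocol bounds the output and (S3) bounds the input. So the proof needs no reference model, no excitation subspaces, no Lyapunov function common to both modes, and no convergence theorem for a fixed delay.

*The need for the safeguards.* Neither (S1) nor (S2) can simply be omitted.

- With (S2) and (S3) alone and $L\ge2$, Proposition 1 still applies. Projection only rescales the estimates, the tabulated inputs are not clipped, and the later ET inputs remain nonzero.
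- With (S1) and (S3) alone, Proposition 2 still applies. The rule (S1) is of the kind allowed there, and that proof never uses the ET control law.

We do not claim that (S3) is necessary.

*What is not claimed.* Theorem 1 shows that the error returns to the band $|e|\le e_{\rm th}$ within a bounded time whenever it leaves. It gives no lower bound on the time spent in ET, and it does not assert that $e\to0$.

## IV. Summary

With the delay switched as in (1), the adaptive switching controller of [1] can have unbounded solutions under the hypotheses of its main theorem, even without disturbances. Three safeguards restore global boundedness for minimum-phase plants with known order bounds, bounded references, and bounded, sufficiently sparse impulses. They use one arbitrary constant, and they require neither persistent excitation nor the sign of the high-frequency gain. The proof reduces to the recursion $N_{j+1}\le C+C\log N_j$ for the lengths of the time-triggered phases.
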